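# On Robust Barycenters of Three or More Measures: A Sharp Threshold and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropic robust barycenter of $m$ measures on $n$ points, with Kullback–Leibler penalty $\tau$ and entropic parameter $\eta$. For $m=2$, Le et al. proved that the potentials of their RobustIBP algorithm converge in sup norm at rate $\tau/(\tau+\eta)$ with a polynomial prefactor. They conjectured the same rate for $m\ge3$. We show that no such bound holds, and we locate the exact point at which entrywise computation becomes hard. For equal weights, it is $\tau/\eta=m/(m-2)$. Below this threshold, logarithmically many iterations suffice. Above it, RobustIBP needs $\Omega(\|C\|_\infty/\eta)$ iterations, which is tight, and every randomized algorithm needs $\Omega(n/\log n)$ kernel–vector products. At and above the threshold, comparing two masses of the barycenter is P-complete, and approximating all masses within a factor of two in nearly linear memory takes polynomially many passes over the costs.

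## 1 Introduction

Replacing the marginal constraints of optimal transport by Kullback–Leibler (KL) penalties lets a transport plan discard outliers. It also makes the Sinkhorn iteration a contraction in sup norm, with factor $\lambda=\tau/(\tau+\eta)$ for every cost matrix [6]. This contraction underlies the complexity bound of [17], and faster variants appear in [18, 9]. Because the norm is the sup norm, every mass is computed to small relative error, including the small weights given to outliers.

Le et al. [12] carried this approach over to barycenters. Their RobustIBP algorithm, a variant of iterative Bregman projections [4], contracts at rate $\lambda$ for two measures. On numerical evidence they conjectured the same rate for any number of measures [12, Section 4.2]. Other analyses of Bregman projections, such as [11, 16], bound objective values and marginal residuals, and so do not decide this question. Known separations between two and more measures concern different problems. The unregularized fixed-support barycenter is not a minimum-cost flow problem for $m\ge3$ [14], and free-support barycenters are NP-hard when $m$ and the dimension grow [1].

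**Our Contribution:** We determine how far the two-measure guarantee extends. The answer depends on one number $\gamma$, which we call the gain. For equal weights, $\gamma=2\lambda(1-1/m)$.

1. **On the RobustIBP algorithm,** we prove that the prefactor in the conjectured bound must be exponentially large when $\gamma>1$. The worst-case number of iterations to reach sup-norm error $\eta$ is then of order $\|C\|_\infty/\eta$, with matching upper and lower bounds. For two measures, the dependence on $\|C\|_\infty$ is logarithmic.

2. **On arbitrary algorithms,** we prove that the same threshold belongs to the problem itself. For fixed weights, fixed $\tau$ and $\eta$, uniform input masses and polynomially bounded costs, constant entrywise accuracy has the following complexity.

| | $\gamma<1$ (includes $m=2$) | $\gamma>1$ |
|---|---|---|
| Kernel–vector products | $O(\log n)$ | $\Omega(n/\log n)$ |
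| Passes with $\widetilde O(n)$ memory | $O(\log n)$ | $\widetilde\Omega(n^{1/5})$ |
| Comparing two barycenter masses | in NC | P-complete |

The last two lower bounds also hold at $\gamma=1$. All our lower bounds concern entrywise accuracy, which is what the conjecture asks for. They use optimal plans with some exponentially small masses, and they do not obstruct approximation of the optimal value.

**Organization:** Section 2 recalls the problem and defines the gain. Section 3 treats RobustIBP, and Section 4 treats arbitrary algorithms. Section 5 lists what remains open. Complete proofs are in the supplement.

**Notation:** We write $[n]=\{1,\dots,n\}$. Measures are indexed by $i,i'$, rows by $j$, and columns by $l$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of an array, and $\|\cdot\|$ is the Euclidean or operator norm. Exponentials and logarithms act entrywise, and $\mathrm{KL}(x\|y)=\sum(x\log(x/y)-x+y)$. The smallest weight and the smallest input mass are $\omega_{\min}$ and $p_{\min}$.

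## 2 Background on Robust Barycenters

An instance consists of positive probability vectors $p_1,\dots,p_m\in\mathbb R^n$, cost matrices $C_i\in\mathbb R_+^{n\times n}$, and positive weights $\omega_i$ with sum one.

**The entropic robust barycenter:** Following [12], we minimize
$$g(X)=\sum_i\omega_i\big[\langle C_i,X_i\rangle+\tau\,\mathrm{KL}(X_i\mathbf 1\|p_i)+\eta\langle X_i,\log X_i-1\rangle\big]$$
over nonnegative matrices $X_1,\dots,X_m$ with a common column marginal. Write the optimal marginal as $Zq^*$, where $q^*$ is a probability vector. Then $q^*$ is the robust barycenter [12, Lemma 2].

The dual problem is to minimize
$$h(u,v)=\sum_i\omega_i\Big[\eta\sum_{j,l}e^{(u_{ij}+v_{il}-C_{ijl})/\eta}+\tau\sum_jp_{ij}e^{-u_{ij}/\tau}\Big]\quad\text{subject to}\quad\sum_i\omega_iv_i=0 .$$
This function is strictly convex and coercive on the constraint space. Its minimizer $(u^*,v^*)$ satisfies
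$$X^*_{ijl}=e^{(u^*_{ij}+v^*_{il}-C_{ijl})/\eta},\qquad (X_i^*\mathbf 1)_j=p_{ij}e^{-u^*_{ij}/\tau}.$$
Thus $u^*_{ij}$ measures how strongly point $j$ of measure $i$ is treated as an outlier.

**RobustIBP:** Let $\Pi=I-\mathbf 1\omega^\top$ act on the index $i$, and put
$$U_i(v_i)_j=\lambda\eta\Big[\log p_{ij}-\log\sum_le^{(v_{il}-C_{ijl})/\eta}\Big],\qquad W_i(u_i)_l=-\eta\log\sum_je^{(u_{ij}-C_{ijl})/\eta}.$$
RobustIBP is alternating minimization of $h$:
$$v^0=0,\qquad u^{k+1}=U(v^k),\qquad v^{k+1}=\Pi\,W(u^{k+1}).\tag{1}$$
We call (1) a *sweep*. It equals two iterations in the numbering of [12], and it uses $2m$ products with the kernels $K_i=e^{-C_i/\eta}$ or their transposes.

**The conjecture:** For $m=2$, Lemma 12 of [12] gives
$$\|u^k-u^*\|_\infty\le\Gamma\lambda^k,\tag{2}$$
where $\Gamma$ grows linearly in $\|C\|_\infty$ and $\log(1/p_{\min})$. For $m\ge3$, the conjecture leaves $\Gamma$ unspecified. Its purpose is to extend an iteration count proportional to $\log\Gamma$, so we read it as asking for a polynomial $\Gamma$. The evidence in [12] is that the ratio $R_{uu}$ of consecutive values of $\sum_i\|u_i^k-u_i^*\|_\infty$ stayed below $\lambda$ in experiments.

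**Definition 1 (Gain).** Let $\kappa\in[1,2)$ be the unique solution of $\sum_i\omega_i/(\kappa-1+2\omega_i)=1$. The *gain* is $\gamma=\lambda\kappa$.

The entrywise absolute value of $\Pi$ is $|\Pi|=\operatorname{diag}(1-2\omega_i)+\mathbf 1\omega^\top$. The number $\kappa$ is its Perron eigenvalue:
$$|\Pi|\,\xi=\kappa\,\xi,\qquad \xi_i\propto\frac1{\kappa-1+2\omega_i},\qquad\max_i\xi_i=1.\tag{3}$$
We have $\kappa=1$ for $m=2$ and $\kappa>1$ for $m\ge3$. Moreover,
$$\gamma>1\iff\sum_i\frac{\omega_i\tau}{\eta+2\omega_i\tau}>1 .$$
For equal weights this reads $\tau/\eta>m/(m-2)$. The complexity theorem of [12] takes $\tau/\eta\ge3\log n$, so it works above the threshold for any fixed weights with $m\ge3$ and large $n$.

## 3 The RobustIBP Algorithm and its Entrywise Complexity

### 3.1 Upper Bounds

We first record the bounds against which the lower bounds should be measured.

**Theorem 1.** *(a) If $\gamma<1$, then*
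$$\|u^{k+1}-u^*\|_\infty\le\|v^k-v^*\|_\infty\le\frac{2\|C\|_\infty+3\eta\log(1/p_{\min})}{\omega_{\min}(1-\gamma)}\,\gamma^k .$$
*(b) There is an absolute constant $K_0$ such that, for all weights and all $0<\delta\le\eta\le\tau$, we have $\|u^k-u^*\|_\infty\le\delta$ whenever*
$$k\ge K_0\Big(\frac{\|C\|_\infty}\eta+\frac\tau\eta\log\frac{\tau}{\delta\,\omega_{\min}p_{\min}}\Big).$$

The proof is in Appendix A. Part (a) is the argument of [12] in a weighted norm, and for equal weights it follows from inequalities stated there. Part (b) combines the mirror descent view of Sinkhorn's algorithm [13, 3] with the relative strong convexity argument of [15].

### 3.2 A Matching Lower Bound

**Theorem 2.** *Fix $m\ge3$, the weights, and $\gamma_0>1$. There is $c>0$ with the following property. Suppose that $\gamma\ge\gamma_0$ and $M\ge c^{-1}\log(2\tau/\eta)$. Then some instance with uniform $p_i$, $n\le M$ and $\|C\|_\infty\le\tau M$ has $\|u^1-u^*\|_\infty\le\eta$, and yet*
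$$\|u^k-u^*\|_\infty>\eta\quad\text{for some }k\ge cM\tau/\eta .$$

*Proof Sketch.* For three equal weights, $\Pi(1,-1,-1)^\top=(4/3,-2/3,-2/3)^\top$. A column can therefore enlarge an error by the factor $4/3$, provided that it reads rows whose errors have the right signs. The next row update multiplies the error by $\lambda$.

We build a chain of levels that reproduces this sign pattern, so each level multiplies the error by about $\gamma$. Masses decrease geometrically along the chain, which makes the feedback from later levels weak. Costs of size $\tau M$ allow $\Theta(M)$ levels. At the head of the chain we place an error that decays like $\lambda^k$. It remains visible until $\lambda^k\gamma^{\Theta(M)}$ is small. The full proof is in Appendices B and C. ∎

**Remark 1.** Since $\lambda^{-\tau/\eta}\ge2$ here, Theorem 2 forces $\Gamma\ge2^{cM}\eta$ in (2). It also shows that $R_{uu}$ has no instance-independent upper bound smaller than one. By Theorem 1(b), the worst-case number of sweeps after which the error stays below $\eta$ is $\Theta(M\tau/\eta)$ on this class of instances. For $m=2$, it is $O((\tau/\eta)\log(M\tau/\eta))$.

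## 4 Lower Bounds for Arbitrary Algorithms

Theorem 2 leaves open whether damping, acceleration or a different method could restore logarithmic complexity. We now rule this out.

### 4.1 Kernel Products

A *kernel algorithm* knows $n$, $\omega$, $\tau$, $\eta$ and the $p_i$. It learns the costs by requesting products $K_iz$ or $K_i^\top z$ for adaptively chosen $z\in\mathbb R^n$. Answers are exact. The algorithm may use randomness and arbitrary measurable computation, and we count its worst-case number of products.

**Theorem 3.** *Fix $\omega,\tau,\eta$ with $\gamma>1$. Suppose that, on every instance with uniform $p_i$, $n\le M$ and $\|C\|_\infty\le\tau M$, a kernel algorithm returns $\hat u$ with $\|\hat u-u^*\|_\infty\le\eta/4$ with probability at least $2/3$. Then it uses $\Omega(M/\log M)$ products. The same holds if it instead returns $\hat q$ with*
$$\|\log\hat q-\log q^*\|_\infty\le\frac{\eta}{10(\tau+\eta)} .$$

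*Proof Sketch.* We hide a Gaussian matrix $G$ in one kernel, so that one potential encodes a quadratic form $b^\top(I+\beta G)^{-1}b$. The chain amplifies the difference between this number and a given threshold. Constant accuracy in the potentials then decides a question about the quadratic form at exponentially small scale. With high probability, each product reduces the distance from $(I+\beta G)^{-1}b$ to the span of the queries by at most a polynomial factor, so many products are needed. The full proof is in Appendix D. ∎

**Remark 2.** All kernels can be read with $mn$ products, so the bound is optimal up to the logarithm. When $\gamma<1$, both tasks take $O(\log M)$ products. This follows from Theorem 1(a) and the identity
$$\eta\log(Zq^*)=-\sum_i\omega_iW_i(u_i^*).\tag{4}$$

### 4.2 Parallel and Streaming Algorithms

The costs in Theorem 3 are real numbers of high precision. The next result uses small integers and includes the critical case. In the streaming model, a default value $L\ge\|C\|_\infty$ is given, and each pass lists every cost entry smaller than $L$ once, in arbitrary order.

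**Theorem 4.** *Fix $\eta=1$ and rational $\omega,\tau$. Consider instances with uniform $p_i$ and integer costs of size $O(n^3)$. If $\gamma\ge1$, the following hold.*

*(a) Given $l,l'$ such that $q_l^*/q_{l'}^*\notin(1/5,5)$, deciding which mass is larger is P-complete under logspace reductions.*

*(b) Suppose that the final memory state of a randomized $P$-pass algorithm determines all masses of $q^*$ within a factor of two, with probability at least $2/3$. Then the algorithm uses $\Omega(n^2/P^5)$ bits.*

*If $\gamma<1$, both tasks can be solved in NC, and also in $O(\log n)$ passes with $O(n\log n)$ bits.*

*Proof Sketch.* Row updates compute approximate minima, and column updates compute approximate maxima. The matrix $\Pi$ supplies negation. When $\gamma\ge1$, these operations can be composed with only an additive loss of signal. We use them to compute the lexicographically first maximal independent set of a graph. The full proof is in Appendix E. ∎

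## 5 Conclusion

The entrywise guarantee for two measures extends, with rate $\gamma$, to all weights and parameters with $\gamma<1$. Beyond that range, RobustIBP loses its logarithmic dependence on the costs, and no kernel algorithm recovers it. Three questions remain open: the logarithmic gap in Theorem 3, the number of kernel products at $\gamma=1$, and whether squared Euclidean costs in a fixed dimension admit similar examples.

---

# Supplement

Appendix A proves Theorem 1. Appendix B constructs the amplifying chain. Appendices C, D and E prove Theorems 2, 3 and 4.

## A Upper Bounds: Omitted Proofs

### A.1 Useful Lemmas

For $k\ge1$, let $X^k_{ijl}=e^{(u^k_{ij}+v^k_{il}-C_{ijl})/\eta}$. These matrices have a common column marginal. Put $a_i^k=X_i^k\mathbf 1$, $a_i^*=X_i^*\mathbf 1$ and $\mathrm{KL}_\omega(Y\|X)=\sum_i\omega_i\mathrm{KL}(Y_i\|X_i)$. The row update can be written as
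$$u^{k+1}=\lambda\big[u^k+\eta\log(p/a^k)\big].\tag{5}$$

**Lemma 1.** *For $k\ge1$, we have $\mathrm{KL}_\omega(X^*\|X^{k+1})\le\lambda\,\mathrm{KL}_\omega(X^*\|X^k)$.*

*Proof.* Use the $\omega$-weighted inner product. The entries of $\nabla g(X^k)$ are $u^k_{ij}+v^k_{il}+\tau\log(a^k_{ij}/p_{ij})$. By (5), the array
$$(\tau+\eta)\log(X^{k+1}/X^k)+\nabla g(X^k)$$
has the form $(\mathbf 1z_i^\top)_i$ with $\sum_i\omega_iz_i=0$. It is therefore orthogonal to $X^{k+1}-X^*$. Let $D_g$ be the Bregman divergence of $g$. The three-point identity gives
$$\begin{aligned}&(\tau+\eta)\big[\mathrm{KL}_\omega(X^*\|X^k)-\mathrm{KL}_\omega(X^*\|X^{k+1})-\mathrm{KL}_\omega(X^{k+1}\|X^k)\big]\\&\qquad=g(X^{k+1})-g(X^*)-D_g(X^{k+1},X^k)+D_g(X^*,X^k).\end{aligned}$$
The log-sum inequality gives $\eta\,\mathrm{KL}_\omega\le D_g\le(\tau+\eta)\mathrm{KL}_\omega$. Together with $g(X^{k+1})\ge g(X^*)$, this proves the claim. ∎

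**Lemma 2.** *We have $n^{-1}e^{-\|C\|_\infty/\tau}\le Z\le n^2+\tau/\eta$ and $a_{ij}^*\ge p_{\min}^3e^{-2\|C\|_\infty/\tau}$.*

*Proof.* First, $\eta Z\le h(u^*,v^*)\le h(0,0)\le\eta n^2+\tau$.

Next, choose $j_i$ with $p_{ij_i}\ge1/n$. Since $a^*_{ij_i}\le Z$, we have $u^*_{ij_i}\ge-\tau\log(nZ)$. For any column $l$,
$$\eta\log Z\ge\sum_i\omega_i\,\eta\log X^*_{ij_il}\ge-\tau\log(nZ)-\|C\|_\infty .$$
This gives the lower bound on $Z$.

Finally, $a^*_{ij}=p_{ij}^\lambda\big(\sum_le^{(v^*_{il}-C_{ijl})/\eta}\big)^{1-\lambda}$. Hence any two entries of $a_i^*$ have ratio at least $p_{\min}e^{-\|C\|_\infty/\tau}$. The largest entry is at least $Z/n$, and $1/n\ge p_{\min}$. ∎

### A.2 Proof of Theorem 1

(a) In sup norm, $U_i$ is $\lambda$-Lipschitz and $W_i$ is $1$-Lipschitz. By (3), the map $v\mapsto\Pi W(U(v))$ is $\gamma$-Lipschitz for the norm $\max_i\|v_i\|_\infty/\xi_i$. Since $\xi_i\ge\omega_{\min}$,
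$$\|v^k-v^*\|_\infty\le\frac{\gamma^k\|v^1\|_\infty}{\omega_{\min}(1-\gamma)} .$$
The entries of $u^1$ lie in $[-\eta\log(n/p_{\min}),\|C\|_\infty]$. Those of $W(u^1)$ therefore lie in an interval of length at most $2\|C\|_\infty+3\eta\log(1/p_{\min})$. This length bounds $\|v^1\|_\infty$.

(b) Put $\psi(s)=e^s-1-s$ and
$$\Phi_k=\sum_{i,j}\omega_ia^*_{ij}\,\psi\big((u^*_{ij}-u^k_{ij})/\tau\big).$$
Expanding $h$ at its minimizer gives
$$\eta\,\mathrm{KL}_\omega(X^*\|X^1)+\tau\Phi_1=h(u^1,v^1)-h(u^*,v^*)\le\eta n^2+\tau .$$
By (5), $(u^*-u^{k+1})/\tau=\lambda(u^*-u^k)/\tau+(1-\lambda)\log(a^k/a^*)$. Convexity of $\psi$ and the log-sum inequality then yield
$$\Phi_{k+1}\le\lambda\Phi_k+(1-\lambda)\mathrm{KL}_\omega(X^*\|X^k).$$
Using Lemma 1 and $(1-\lambda)/\eta=\lambda/\tau$, induction gives
$$\Phi_k\le k\lambda^{k-1}(n^2+1)\le\frac{4\tau}{\eta}(n^2+1)\,e^{-(k-1)\eta/(4\tau)} .$$
The function $\psi$ is convex and satisfies $\psi(s)\ge s^2/3$ on $[-1,1]$. It therefore suffices that $\Phi_k\le\omega_{\min}(\min a^*)\,\delta^2/(3\tau^2)$. Lemma 2 and $n\le1/p_{\min}$ give the stated number of sweeps. ∎

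## B The Amplifying Chain: Useful Lemmas

From now on, $\gamma\ge1$. Dividing $C,\tau,u,v$ by $\eta$, we assume that $\eta=1$. Since $\kappa<2$, we then have $\lambda>1/2$ and $\tau>1$.

### B.1 Networks

A *network* has $n$ columns and, in each measure, the same number $n'\le n$ of rows. It consists of positive entries $X_{ijl}$, row weights $a_{ij}$ and column weights $q_l$. Its iteration is
$$x_{ij}=-\lambda\log\sum_l\frac{X_{ijl}}{a_{ij}}e^{v_{il}},\qquad y_{il}=\log\sum_j\frac{X_{ijl}}{q_l}e^{x_{ij}},\qquad v^+=-\Pi y.\tag{6}$$
This is alternating minimization, subject to $\Pi v=v$, of
$$H(x,v)=\sum_i\omega_i\Big[\sum_{j,l}X_{ijl}e^{x_{ij}+v_{il}}+\tau\sum_ja_{ij}e^{-x_{ij}/\tau}\Big].$$
The function $H$ is coercive on this space and has positive definite Hessian. So (6) has a unique fixed point, which depends continuously on the data.

**Lemma 3.** *Let all $X_{ijl}$ and $a_{ij}$ lie in $[e^{-\Lambda},e^\Lambda]$, where $\Lambda\ge1$. Start (6) at a vector $v^0=\Pi v^0$ with $\|v^0\|_\infty\le1$. There is an instance with uniform $p_i$ on $n$ points and $\|C\|_\infty=O(\tau(\Lambda+\log n))$ whose RobustIBP iterates are $u^k=\bar u+x^k$, up to repetition of a row. The shift $\bar u$ does not depend on $X$.*

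*The kernels of this instance are the $X_i$, with that row repeated, times diagonal matrices that do not depend on $X$. Its barycenter satisfies $q_l^*\propto q_l\exp(\sum_i\omega_iy_{il})$ at the fixed point of (6).*

*Proof.* Split one row into $n-n'+1$ copies, dividing its entries and its weight equally among them. This does not change (6). Put
$$C_{ijl}=c_0-\tau\log a_{ij}-\log X_{ijl}-v^0_{il}.\tag{7}$$
Any constant $c_0$ that makes the costs nonnegative will do, and $c_0=(\tau+1)\Lambda+1$ gives the stated bound. Since $\lambda(\tau+1)=\tau$, substitution gives
$$U(v-v^0)=\bar u+x,\qquad \bar u_{ij}=\lambda(c_0-\log n)-\tau\log a_{ij},$$
and
$$W_i(\bar u_i+x_i)_l=\text{const}-\log q_l-y_{il}-v^0_{il}.$$
Applying $\Pi$ to the last array gives $v^+-v^0$. The formula for $q^*$ follows from (4). ∎

### B.2 The Chain

A *source* is a family of $m$ doubly stochastic matrices on a common set of columns. In each measure, two of its rows are labeled $(0,+)$ and $(0,-)$.

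Given a depth $D$ and small parameters $\epsilon,\mu>0$, we attach rows $(d,\sigma)$ in each measure and columns $(d,i,\sigma)$, for $d\in[D]$, $i\in[m]$ and $\sigma=\pm$. Put $\mu_d=\mu\epsilon^{2d}$. Column $(d,i,\sigma)$ has the following entries:

- In measure $i$, it has $(1-\epsilon)\mu_d$ in row $(d-1,\sigma)$ and $\epsilon\mu_d$ in row $(d,\sigma)$.
- In each measure $i'\ne i$, it has $\mu_d$ in row $(d-1,-\sigma)$.

In each measure, we call the row at level $d-1$ the *parent* of the column. Finally, we add the background value $\mu\epsilon\mu_D/n$ to every entry, where $n$ is the total number of columns.

The column sums agree across measures. We take $a$ and $q$ to be the row and column sums, so zero is the fixed point of (6). The background has relative weight at most $\mu$ in each row and column. We always have $\epsilon\le1/(4m)$ and $n\mu\le1$, so the total mass added to each source matrix is at most $\mu$.

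Write $z_d=(x_{i,(d,\sigma)})_{i,\sigma}$ for the row potentials at level $d$, and put $z_{D+1}=0$. Define
$$(Jz)_{i\sigma}=\lambda\Big[(1-\omega_i)z_{i\sigma}-\sum_{i'\ne i}\omega_{i'}z_{i',-\sigma}\Big].$$
This map is self-adjoint for $\langle z,z'\rangle_\omega=\sum_{i,\sigma}\omega_iz_{i\sigma}z'_{i\sigma}$. It acts as $\lambda\Pi$ on vectors even in $\sigma$ and as $\lambda|\Pi|$ on odd vectors.

The matrix $|\Pi|$ is a positive rank-one perturbation of $\operatorname{diag}(1-2\omega_i)$. By interlacing, its eigenvalues other than $\kappa$ lie in $(-1,1)$. Hence the unit vector $\hat\xi\propto(\sigma\xi_i)$ satisfies $J\hat\xi=\gamma\hat\xi$, and $J$ has norm at most one on $\hat\xi^\perp$. Put
$$\mathsf a(z)=|\langle z,\hat\xi\rangle_\omega|,\qquad\mathsf b(z)=\chi\,\big\|z-\langle z,\hat\xi\rangle_\omega\hat\xi\big\|_\omega,\qquad|z|=\max\{\mathsf a(z),\mathsf b(z)\}.$$
By compactness, we can choose $\chi=\chi(\omega)>0$ so that
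$$\mathsf b(z)\le\mathsf a(z)/2\quad\text{whenever }\sigma z_{i\sigma}\ge0\text{ for all }i,\sigma.\tag{8}$$
Then $|\cdot|$ is a norm, $\mathsf a(Jz)=\gamma\,\mathsf a(z)$, and $\mathsf b(Jz)\le\mathsf b(z)$.

Assume that $\gamma\ge\gamma_0>1$ and set $\varrho=(\gamma_0-\gamma_0^{0.9})/20$. Then
$$\varrho\le\frac{\gamma-1}{20},\qquad\gamma^{0.9}\le\gamma-9\varrho,\qquad\gamma+9\varrho\le\gamma^{1.1}.$$

**Lemma 4.** *There are $\epsilon>0$ and $K_1$, depending only on $\omega$ and $\gamma_0$, with the following property. If $\|x\|_\infty\le1$ and $x^+$ is the next row iterate, then for $d\in[D]$,*
$$|z_d^+-Jz_{d-1}|\le\frac\varrho{128}\max\{|z_{d-1}|,|z_d|,|z_{d+1}|\}+K_1\mu.\tag{9}$$
*This remains true if the weights of the source rows are changed. It also remains true if the entries between row $(0,+)$ of measure 1 and the chain columns are multiplied by $e^{-s}$, with $|s|\le1$ and $q$ unchanged, provided that $s$ is subtracted from that coordinate of $z_0$.*

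*Proof.* For a probability vector $\pi$ and numbers $s_r\in[-4,4]$, the mean value theorem gives
$$\Big|\log\sum_r\pi_re^{s_r}-s_1\Big|\le e^8\sum_r\pi_r|s_r-s_1|.\tag{10}$$
In all the stated cases, $\|y\|_\infty\le2$ and $\|v\|_\infty\le4$.

By (10), the value of $y$ at a column of level $d$ equals the potential of its parent, up to an error $O(\epsilon(|z_{d-1}|+|z_d|)+\mu)$. Thus $-\lambda v_{i,(d,i,\sigma)}$ equals $(Jz_{d-1})_{i\sigma}$ up to the same error. Also, every $v$ at level $d$ is $O(|z_{d-1}|+|z_d|+\mu)$.

Row $(d,\sigma)$ of measure $i$ gives relative weight at most $\mu$ to the background and at most $m\mu_{d+1}/(\epsilon\mu_d)=m\epsilon$ to its other entries at level $d+1$. The rest goes to column $(d,i,\sigma)$. A second use of (10) bounds the left side of (9) by $O(\epsilon\max\{|z_{d-1}|,|z_d|,|z_{d+1}|\}+\mu)$. The implied constant depends only on $\omega$, so a small $\epsilon$ gives (9). ∎

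The next lemma shows that feedback of this size cannot stop the amplification.

**Lemma 5.** *Let $R>0$ and $A_d,B_d\ge0$ for $0\le d\le D$. Put $Y_d=\max\{A_d,B_d,R\}$ and $Y_{D+1}=R$. Suppose that for $d\in[D]$,*
$$|A_d-\gamma A_{d-1}|\le E_d,\qquad B_d\le B_{d-1}+E_d,\qquad\text{where }E_d=\varrho\max\{Y_{d-1},Y_d,Y_{d+1}\}.$$
*Then $Y_d\le\gamma^{1.1d}Y_0$. If $A_0=Y_0$, then also $A_d\ge\gamma^{0.9d}A_0$.*

*Proof.* We have $Y_d\le\gamma Y_{d-1}+E_d$. We first show that $Y_d\le3Y_{d-1}$ by downward induction. This is clear for $d=D+1$. If $Y_{d+1}\le3Y_d$, then
$$Y_d\le2Y_{d-1}+\tfrac1{20}\max\{Y_{d-1},3Y_d\},$$
which implies $Y_d\le3Y_{d-1}$. It follows that $E_d\le9\varrho Y_{d-1}$, and this gives the upper bound.

For the lower bound, suppose that $A_{d-1}=Y_{d-1}$. Then
$$A_d\ge(\gamma-9\varrho)A_{d-1}\ge(1+9\varrho)A_{d-1}\ge\max\{B_d,R\}.$$
Thus $A_d=Y_d$, and upward induction completes the proof. ∎

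## C Proof of Theorem 2

Constants in this appendix depend only on $\omega$ and $\gamma_0$. Let $r\ge\log(2\tau)$ be a large integer, and put
$$D=\lceil4r/\log_2\gamma_0\rceil,\qquad\mu=e^{-10r},\qquad k_0=\lfloor r\tau/2\rfloor,\qquad k_1=k_0+2r .$$
Then $\lambda^{k_0}\ge2^{-r}$ and $k_1^2\tau\mu=o(8^{-r})$.

**The instance.** The source has two columns $l_+$ and $l_-$. Column $l_\sigma$ has entry one in row $(0,\sigma)$ of measure 1 and in row $(0,-\sigma)$ of every other measure. Attach the chain. Start from $v^0=-\Pi e_1$ on column $l_+$ and $v^0=0$ elsewhere.

Lemma 3 gives an instance with $n=O(r)$ and $\|C\|_\infty=O(\tau r)$. Since zero is the fixed point of the network, $x^k=u^k-u^*$. Clearly $\|x^1\|_\infty\le1$. We prove that $\|x^k\|_\infty>1$ for some $k\ge k_0$. Taking $r$ to be a small multiple of $M$ then proves the theorem.

**The source decays slowly.** If the source is run alone, a sweep maps $v$ to $\lambda v$, and $z_0^k=\lambda^kz^\circ$. Here $z^\circ_{1,+}=1-\omega_1$, $z^\circ_{i,-}=-\omega_1$ for $i\ne1$, and the other coordinates vanish. This vector satisfies the sign condition in (8). We claim that in the full network
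$$z_0^k=\lambda^kz^\circ+O(8^{-r})\qquad(1\le k\le k_1).\tag{11}$$

Let $H'$ be $H$ minus the corresponding function of the source alone. It is a sum of positive exponentials. With the convention $x^0=0$, its initial value is $H_0'=O(\tau\mu)$.

Each half-sweep is separable over rows or over columns. Variables outside the source occur only in $H'$, so updating them does not increase $H'$. Moving the source variables of that half-sweep by at most $s$ multiplies $H'$ by at most $e^s$.

Suppose inductively that so far $H'\le e^4H_0'$ and all source variables are bounded by 2. In the update of a source variable, the added entries then contribute $O(H')$, and the added weights contribute $O(\mu)$. So the update differs from that of the source alone by $O(\tau\mu)$. Since the unperturbed sweep is $v\mapsto\lambda v$, these errors add up to $O(k\tau\mu)$ after $k$ sweeps. In particular, the source variables stay bounded by 2.

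The sup-norm displacements of the unperturbed source, summed over all half-sweeps, total at most 3. Up to sweep $k_1$, the true displacements therefore total at most $3+O(k_1^2\tau\mu)\le4$. This preserves $H'\le e^4H_0'$, closes the induction, and proves (11).

**The chain amplifies the source.** Suppose that $\|x^k\|_\infty\le1$ for all $k\ge k_0$. Put $\phi(t)=8^{-|t-r|}$ and
$$A_d=\sup_{t\ge0}\phi(t-d)\,\mathsf a(z_d^{k_0+t}),\qquad B_d=\sup_{t\ge0}\phi(t-d)\,\mathsf b(z_d^{k_0+t}).$$
All these numbers are $O(1)$.

Let $S=\max_{0\le t\le2r}\phi(t)\lambda^{k_0+t}$. Taking $t=r$ shows that $S\ge4^{-r}$. At level zero, times $t>2r$ contribute only $O(8^{-r})$. Hence (11) gives
$$A_0=S\,\mathsf a(z^\circ)+O(8^{-r}),\qquad B_0\le S\,\mathsf b(z^\circ)+O(8^{-r}).$$
By (8), we have $B_0\le A_0$ and $A_0=\Omega(4^{-r})$ for large $r$.

Multiply (9) at sweep $k_0+t$ by $\phi(t+1-d)$. This is the weight of both $z_d^{k_0+t+1}$ and $z_{d-1}^{k_0+t}$. It is at most 64 times the weight of $z_d^{k_0+t}$ or of $z_{d+1}^{k_0+t}$. Now take suprema over $t\ge0$. The omitted terms of $A_d$ and $B_d$, at $t=0$, are $O(8^{-r})$.

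So the recurrences of Lemma 5 hold with $R=A_0$ and with error at most $E_d/2+O(8^{-r})$. For large $r$, this is at most $E_d$. Therefore
$$A_D\ge\gamma^{0.9D}A_0=\Omega(2^{3.6r}4^{-r}),$$
which contradicts $A_D=O(1)$. ∎

## D Kernel Products: Omitted Proofs

### D.1 A Testing Lemma

The conditioning argument below is the standard one for Gaussian matrix–vector lower bounds [19, 5]. Lower bounds logarithmic in the precision are known for solving linear systems [8]. We need a decision version in dimension $O(T)$, where the algorithm is also told a very accurate guess of the answer.

Let $T$ be large, and put $N=100T$, $\beta=N^{-3}$ and $\delta=N^{-9T}$. Fix $b\in\mathbb R^N$ with $3/4\le\|b\|\le1$. For symmetric $G$ with $\|G\|\le2N$, define
$$f(G)=b^\top(I+\beta G)^{-1}b\in[0,2].$$

**Lemma 6.** *No randomized algorithm that receives $\theta\in[0,3]$ and makes $T$ products with $G$ can, for every such $G$ and with probability at least $2/3$, accept when $\theta-f(G)\in[0,\delta^2]$ and reject when $\theta-f(G)\in[\delta,\delta+\delta^2]$.*

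*Proof.* Draw $G$ from the Gaussian orthogonal ensemble (GOE), with density proportional to $e^{-\operatorname{tr}G^2/4}$. Then $\Pr[\|G\|>N]=o(1)$.

Fix $\theta$ and the random seed. We may assume that the queries $w_1,\dots,w_T$ are orthonormal. Let $V_t$ be the span of the first $t$ queries. Conditionally on the first $t$ answers, the compression of $G$ to $V_t^\perp$ is a GOE matrix. This follows by induction from orthogonal invariance and the independence of the entries.

*Progress of one query.* For $t<T$, let $P_t$ project onto the orthogonal complement of $V_{t+1}+GV_t+\mathbb Rb$. This projection is determined by the first $t$ answers and has rank $d\ge98T$. Conditionally, $\|P_tGw_{t+1}\|^2$ has law $\chi^2_d$.

Call the transcript *good* if $\|P_tGw_{t+1}\|\ge1$ for all $t<T$. Chernoff's bound gives $\Pr[\chi_d^2\le1]\le(e/d)^{d/2}$. So the transcript is bad with probability at most $TN^{-40T}$.

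Take any $G$ with $\|G\|\le2N$ that is consistent with a good transcript. Put $x=(I+\beta G)^{-1}b$ and $\rho_t=\operatorname{dist}(x,V_t)$. Write $x=x'+sw_{t+1}+x''$, with $x'\in V_t$ and $x''\perp V_{t+1}$. Applying $P_t$ to $(I+\beta G)x=b$ gives
$$s\beta P_tGw_{t+1}=-P_t(I+\beta G)x'' .$$
Hence $|s|\le2N^3\rho_{t+1}$, and so $\rho_t\le N^4\rho_{t+1}$. Since $\rho_0\ge1/2$,
$$\rho_T\ge N^{-4T}/2.\tag{12}$$

*A direction that the transcript does not see.* Let $P$ project onto $V_T^\perp$. Write $G=G_0+\zeta P$, where $\zeta=\operatorname{tr}(PG)/(N-T)$. Given the transcript and $G_0$, the variable $\zeta$ is centered Gaussian with variance $2/(N-T)$. Changing $\zeta$ does not change the transcript.

Fix a good transcript and $G_0$, and put $F(\zeta)=f(G_0+\zeta P)$. On the interval of $\zeta$ where $\|G\|\le2N$,
$$F'=-\beta\|Px\|^2,\qquad\frac{dx}{d\zeta}=-\beta(I+\beta G)^{-1}Px .$$
By (12), $F$ is decreasing there, with $|F'|\ge N^{-8T-3}/4$ and $|(\log|F'|)'|\le4\beta$. Define
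$$\begin{aligned}I_0&=\{\zeta:\|G\|\le N,\ \theta-F(\zeta)\in[0,\delta^2]\},\\ I_1&=\{\zeta:\|G\|\le2N,\ \theta-F(\zeta)\in[\delta,\delta+\delta^2]\}.\end{aligned}$$

Suppose that $\zeta_0\in I_0$, so that $|\zeta_0|\le N$. On the interval $|\zeta-\zeta_0|\le N^{-3}$ we have $\|G\|\le2N$, and $F$ moves by more than $2\delta$ in each direction. It therefore covers both target intervals, each of length $\delta^2$. On this interval, $|F'|$ and the Gaussian density vary by a factor $1+O(1/N)$. We conclude that
$$\Pr[\zeta\in I_1]\ge(1-O(1/N))\Pr[\zeta\in I_0].\tag{13}$$
This also holds if $I_0$ is empty. The algorithm makes the same decision on both sets.

*Averaging.* With probabilities taken over $G$ and the seed, put
$$\begin{aligned}\pi_0&=\delta^{-2}\int_0^3\Pr\big[\text{accept},\ \|G\|\le N,\ \theta-f(G)\in[0,\delta^2]\big]\,d\theta,\\ \pi_1&=\delta^{-2}\int_0^3\Pr\big[\text{accept},\ \|G\|\le2N,\ \theta-f(G)\in[\delta,\delta+\delta^2]\big]\,d\theta.\end{aligned}$$
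By Fubini's theorem, a correct algorithm has $\pi_0\ge2/3-o(1)$ and $\pi_1\le1/3$. But (13) gives
$$\pi_1\ge(1-o(1))\big(\pi_0-3\delta^{-2}TN^{-40T}\big)\ge2/3-o(1),$$
a contradiction. ∎

### D.2 Proof of Theorem 3

Constants may now depend on $\omega$ and $\tau$, and we take $\gamma_0=\gamma$.

**The instance.** Let $\mathsf O\in\mathbb R^{(N+1)\times N}$ have orthonormal columns spanning $\mathbf 1^\perp$. Put
$$b=\mathsf O^\top e_1,\qquad\alpha=\frac{1-\omega_1}{1-\lambda\omega_1}\in(0,1),\qquad Q=\frac{\mathbf 1\mathbf 1^\top}{N+1}+\frac{\beta}{\sqrt{\alpha\lambda}}\,\mathsf OG\mathsf O^\top .$$
We have $\|b\|^2=N/(N+1)$. For large $N$ and $\|G\|\le2N$, the matrix $Q$ is symmetric, entrywise positive and doubly stochastic.

The source is $Q\oplus I_2$ in measure 1 and $I_{N+1}\oplus I_2$ in the other measures. Row $(0,+)$ of measure 1 is the first row of $Q$. All other rows of level zero lie in the blocks $I_2$. Attach the chain with
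$$\mu=\delta^4,\qquad D=\lceil3.5\log(1/\delta)/\log\gamma\rceil .$$
For $\varsigma\in[0,\delta^2]$, we perturb this network as follows:

- For $j\le N+1$, multiply $a_{1j}$ by $\exp(\varsigma(\mathsf Ob)_j/\lambda)$.
- For $j\le N+1$ and $i\ge2$, multiply $a_{ij}$ by $\exp(\varsigma(\mathsf Ob)_j/(\lambda\sqrt{\alpha\lambda}))$.
- Apply the offset $s=\varsigma\theta$ of Lemma 4.

The instance is the one given by Lemma 3 for $\varsigma=\delta^2$ and $v^0=0$. Both $n$ and $\|C\|_\infty/\tau$ are $O(T\log T)$. The row weights do not depend on $G$, so the shift $\bar u$ is known. Given $\theta$, each kernel product can be simulated by at most one product with $G$.

**The source potentials.** Suppose that the fixed point satisfies $\|x\|_\infty\le1$. On the two columns of the blocks $I_2$, (6) gives $v=\lambda v+O(\mu)$. So the potentials of those blocks are $O(\mu)$.

Now restrict all vectors to the first $N+1$ source coordinates, and put $\mathcal L(z)=\log(Qe^z)$. Up to errors $O(\mu)$ in sup norm, (6) gives
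$$x_1=\varsigma\mathsf Ob-\lambda\mathcal L(v_1),\qquad y_1=\mathcal L(x_1),\qquad y_i=x_i=\frac{\varsigma\,\mathsf Ob}{\sqrt{\alpha\lambda}}-\lambda v_i\quad(i\ge2).$$
Substitute these into $v_1=-(1-\omega_1)y_1+\sum_{i\ge2}\omega_iy_i$ and use $\sum_i\omega_iv_i=0$. We obtain
$$x_1=\varsigma\mathsf Ob-\lambda\mathcal L(v_1)+O(\mu),\qquad v_1=\varsigma\sqrt{\alpha/\lambda}\,\mathsf Ob-\alpha\mathcal L(x_1)+O(\mu).\tag{14}$$

If $\mathcal L$ is replaced by $Q$ and the errors are dropped, (14) is solved by
$$\hat x=\varsigma\,\mathsf O(I+\beta G)^{-1}b,\qquad\hat v=\sqrt{\alpha/\lambda}\,\hat x .$$
The map $\mathcal L$ is nonexpansive in sup norm, and $\mathcal L(z)=Qz+O(\|z\|_\infty^2)$. Since $\alpha\lambda<1$, it follows that $(x_1,v_1)=(\hat x,\hat v)+O(\delta^4)$.

The first coordinate of $\hat x$ is $\varsigma f(G)$. Thus all source potentials are $O(\delta^2)$, and the input to the chain is
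$$z_0=\varsigma\,(f(G)-\theta)\,e_{1,+}+O(\delta^4).\tag{15}$$
By (9), Lemma 5 applies to $A_d=\mathsf a(z_d)$ and $B_d=\mathsf b(z_d)$ for any $R\ge2K_1\mu/\varrho$.

**The two cases.** First, let $\theta-f(G)\in[0,\delta^2]$. By (15) and Lemma 5, all chain potentials are $O(\gamma^{1.1D}\delta^4)=O(\delta^{0.15})$. So, for every $\varsigma\in[0,\delta^2]$, the bound $\|x\|_\infty\le1$ implies $\|x\|_\infty\le1/4$. The fixed point is continuous in $\varsigma$ and vanishes at $\varsigma=0$. Hence $\|x\|_\infty\le1/4$ at $\varsigma=\delta^2$.

Second, let $\theta-f(G)\in[\delta,\delta+\delta^2]$ and $\varsigma=\delta^2$. If $\|x\|_\infty\le1$, then (15) and (8) give $A_0=\Theta(\delta^3)$ and $B_0\le A_0$. Lemma 5 with $R=A_0$ yields $A_D=\Omega(\gamma^{0.9D}\delta^3)=\Omega(\delta^{-0.15})$, which is impossible. Hence $\|x\|_\infty>1$.

An estimate with $\|\hat u-u^*\|_\infty\le1/4$ therefore separates the two cases, by the test $\|\hat u-\bar u\|_\infty\le1/2$. By Lemma 6, it requires more than $T$ products. Taking $T$ to be a small multiple of $M/\log M$ proves the first claim.

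**From the barycenter to the potentials.** Given $\hat q$, consider the map
$$v_i\mapsto\log\hat q+W_i(U_i(v_i)).$$
It is a $\lambda$-contraction. For $\hat q=q^*$, its fixed point is $v_i^*-(\tau+1)(\log Z)\mathbf 1$, which has sup norm $O(M)$ by Lemma 2. Under the stated accuracy of $\hat q$, the fixed point moves by at most $1/10$.

So $O(\log M)$ iterations produce $\hat v_i$ within $1/8$ of $v_i^*-(\tau+1)(\log Z)\mathbf 1$. Then $\|\Pi\hat v-v^*\|_\infty\le1/4$ and $\|U(\Pi\hat v)-u^*\|_\infty\le1/4$. The second claim follows from the first. ∎

## E Proof of Theorem 4

For a graph on $[N]$, let $S_g$ be the set of neighbors of $g$ that are smaller than $g$. Define $\sigma_g=+1$ if $\sigma_{g'}=-1$ for all $g'\in S_g$, and $\sigma_g=-1$ otherwise. The vertices with $\sigma_g=+1$ form the lexicographically first maximal independent set. We use two published results:

- Deciding whether a given vertex belongs to this set is P-complete [7].
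- A $P$-pass algorithm that finds this set from a stream of edges, with constant success probability, needs $\Omega(N^2/P^5)$ bits [2, Result 3].

The use of geometric scales to force an order of evaluation goes back at least to the P-completeness of maximum flow [10]. Here the scales are exponentials of the costs, so the costs themselves stay small.

**The instance.** The columns are $0$ and the pairs $(g,I)$, where $g\in[N]$ and $I\in\{\emptyset,[m],\{1\},\dots,\{m\}\}$. Thus $n=(m+2)N+1$. The rows are $0,\dots,n-1$. Put
$$\ell=\log n,\qquad B=2(\tau+1)\ell,\qquad A=KN\lceil\log_2n\rceil,\qquad\Delta=5A,$$
where $K=K(\omega,\tau)$ is a large multiple of the denominator of $\tau$. In particular, $A\ge2(B+\ell)$.

Row $0$ and column $0$ have height zero. Row $j\ge1$ has height $r_j=(2j-1)\Delta$, and column $(g,I)$ has height $s_{(g,I)}=2g\Delta$. In measure $i$, we create the following *links*, each with an offset $c$:

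- Row $0$ is linked to column $0$ with $c=0$.
- Row $0$ is linked to every other column, and column $0$ to every other row, with $c=A$.
- Column $(g,I)$ is linked, with $c=0$, to row $g$ if $i\notin I$, and to the rows in $S_g$ if $i\in I$.
- Row $g\in[N]$ is linked, with $c=0$, to the columns $(g',\{i\})$ for $g'\in S_g$.

A link $(j,l)$ has cost $\tau r_j+\max(r_j,s_l)+c$. Every other pair has cost $L=2(\tau+1)n\Delta$, which has the same form with some $c\ge\Delta$. All costs are integers of size $O(n^2\log n)$.

These costs are (7) with $c_0=0$, $v^0=0$, $a_{ij}=e^{-r_j}$ and $X_{ijl}=e^{-\max(r_j,s_l)-c_{ijl}}$. With $q_l=e^{-s_l}$, the iteration (6) satisfies
$$\begin{aligned}x_{ij}/\lambda&\in\min_l\big\{c_{ijl}+(s_l-r_j)_+-v_{il}\big\}+[-\ell,0],\\ y_{il}&\in\max_j\big\{x_{ij}-c_{ijl}-(r_j-s_l)_+\big\}+[0,\ell].\end{aligned}\tag{16}$$
Call a term of (16) *active* if it comes from a link whose other end is no higher than the row or column being updated. Every other term carries a penalty of at least $\Delta$.

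**Only active terms matter.** Consider the set of $v=\Pi v$ with $\|v\|_\infty\le3A$ and $\max_i|v_{i0}|\le B$. We show that it is invariant.

In a row update from this set, the inactive terms are at least $2A$, while the term $l=0$ is at most $A+B$. So the minimum is attained at an active term. This gives $x_{ij}\le A+B$ and $x_{i0}\in-\lambda v_{i0}+[-\ell,0]$.

In the following column update, the inactive terms are at most $B-4A$, while the term $j=0$ is at least $-A-B-\ell$. So the maximum is also attained at an active term. This gives $\|y\|_\infty\le3A/2$ and $|y_{i0}+\lambda v_{i0}|\le\ell$.

It follows that $\|v^+\|_\infty\le3A$ and $|v_{i0}^+|\le\lambda B+2\ell=B$. The set contains zero, and the iteration converges by Theorem 1(b). Hence these conclusions hold at the fixed point, where we work from now on.

**The fixed point computes the independent set.** Put $A_g=A/2-3g\ell/\min_i\xi_i$. For large $K$, we have $A_N\ge A/4$. We prove by induction on $g$ that, for all $i$ and $I$,
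$$\sigma_gx_{ig}\ge\lambda A_g\xi_i,\tag{17}$$
$$(-1)^{\mathbf 1\{i\in I\}}\sigma_g\,y_{i,(g,I)}\ge\lambda A_g\xi_i-\ell,\tag{18}$$
$$\sigma_g\,v_{i,(g,\{i\})}\ge A_g\xi_i-2\ell.\tag{19}$$

The active terms for row $g$ are $A-v_{i0}\ge A/2$ and $-v_{i,(g',\{i\})}$ for $g'\in S_g$. Apply (19) to the earlier vertices. If $\sigma_g=+1$, all these terms are at least $A_{g-1}\xi_i-2\ell$. If $\sigma_g=-1$, one of them is at most $-A_{g-1}\xi_i+2\ell$. In both cases, (16) gives (17).

One active term for column $(g,I)$ is $x_{i0}-A\le-A/2$. If $i\notin I$, the only other one is $x_{ig}$. If $i\in I$, the others are $x_{ig'}$ for $g'\in S_g$. Thus (17) and the definition of $\sigma_g$ give (18).

Finally, on column $(g,\{i\})$ we have $v_i=-(1-\omega_i)y_i+\sum_{i'\ne i}\omega_{i'}y_{i'}$. By (18) and (3),
$$\sigma_gv_i\ge\lambda A_g(|\Pi|\xi)_i-2\ell=\gamma A_g\xi_i-2\ell .$$
Since $\gamma\ge1$, this proves (19).

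**Reading the answer.** Columns $(g,\emptyset)$ and $(g,[m])$ have the same height. By Lemma 3 and (18), for large $K$,
$$\sigma_g\log\frac{q^*_{(g,\emptyset)}}{q^*_{(g,[m])}}\ge2\Big(\frac{\lambda A}{4}\min_i\xi_i-\ell\Big)\ge\log5 .$$
The instance is computable in logarithmic space, which proves P-hardness. For membership in P, Theorem 1(b) and (4) show that polynomially many sweeps suffice. A sweep is $2$-Lipschitz, so polynomially many bits of precision also suffice. This proves (a).

Each edge of the graph creates $3m$ cost entries smaller than $L$. The remaining entries smaller than $L$ do not depend on the graph. So a pass over the edges simulates a pass over the costs. Estimates of the masses within a factor of two reveal every $\sigma_g$, and $n=\Theta(N)$. This proves (b).

**The case $\gamma<1$.** By Theorem 1(a) and (4), $O(\log n)$ sweeps suffice. The sweep is a contraction, so the potentials can be rounded to $O(\log n)$ bits. Each half-sweep evaluates $mn$ logarithms of sums of exponentials to inverse-polynomial accuracy, which can be done in NC.

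A half-sweep also takes only one pass. Initialize each sum as though all costs were $L$, and add the positive correction for each listed entry. Storing the logarithms of the running sums uses $O(n\log n)$ bits. ∎
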